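# What the Feeder Head Reveals About a Linearized Multi-Area Control Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-area feedback optimization of a distribution feeder is regarded as private because adjacent areas share only aggregate data and power set-points. We ask what can be inferred from the power at the feeder head. We study the lossless, unregularized, small-signal active-power loop of the architecture of Farhat et al., with $N$ areas and noise-free data, and compare it with all hierarchies having at most $N$ areas. If the step response has order $N$, as it does for almost all costs, its first $2N$ samples reveal how many areas lie at even and at odd depth. They also leave only finitely many candidates for the tree, the relative costs and the gains. We determine the exact maximum number of candidates, for each tree and in total. If the gain ratios come from a known countable set, the candidate is unique for almost all costs. For arbitrary gains, one unlabeled load step from each area also determines a hierarchy of order $N$. Within the same model, a local compensator hides everything except the depth of a load event, at a cost in bandwidth.

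**Index Terms**—Distributed energy resources, multi-area control, feedback-based optimization, privacy, identifiability.

## I. Introduction

Distribution feeders are increasingly asked to deliver fast services using distributed energy resources (DERs) that belong to many owners. These owners may not wish to disclose their costs, their consumption or their contractual arrangements.

Farhat et al. [1] address this by arranging the feeder as a tree of control areas. Each area tracks a power set-point at its interface. It dispatches each child area as a virtual DER (VDER), whose cost aggregates all the resources below that child. The privacy argument is that local data are not transmitted.

However, every local controller affects the power at the feeder head, which the transmission system operator (TSO) both commands and measures. How much of the hierarchy can the TSO recover from this one signal?

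*Literature Review:* A satisfactory answer should (i) use one input and one output, (ii) allow the tree to be unknown, (iii) count only alternatives with positive costs and gains, and (iv) be global and sharp.

Work on cascaded feedback optimization has concentrated on stability and tuning [1], [2]. Kasis et al. [3] study inference from the signals communicated in distributed frequency control, and Li et al. [4] design feedback that conceals a network topology. Sun [5] localizes forced oscillations by matching the signatures of known candidate sources. None of these works reconstructs a control hierarchy from its interface power.

For general linear networks, a transfer function does not determine the topology [6], and Gill and Li [7] characterize the networks that produce the same outputs. These results do not exploit the structure imposed by VDERs.

The closest results concern compartmental models and inverse eigenvalue problems. With input and output at the root, an $N$-compartment path generically has one parameter vector per response, and a star has $(N-1)!$; see [8], [9]. Duarte [10] realizes any strictly interlacing spectral data by a symmetric matrix on any tree of the right size. He does so by distributing partial fractions among the branches, and we borrow this device. A skew-symmetric analogue appears in [11].

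In the symmetric and compartmental problems the residues are positive, so there is no sign obstruction to distributing the poles. A control hierarchy has residues of both signs and may have complex poles. Requirement (iii) then changes the count, and (iv) requires a new construction.

*Statement of Contributions:* All results concern the model of Section II, with exact data and competing hierarchies of at most $N$ areas.

1. For arbitrary gains and a response of order $N$, we find the exact maximum number of indistinguishable hierarchies. It is attained on an open set of stable responses, on all trees with the same even and odd depth counts at once (Theorem 1).
2. If the gain ratios lie in a known countable set, one step response determines the hierarchy for almost all costs (Theorem 2). This covers the common default gain of [1].
3. For arbitrary gains and order $N$, the unlabeled responses to one load step per area determine the hierarchy and locate each step (Theorem 3).

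Proposition 4 gives a remedy. The total count in Theorem 1 turns out to be the number of *non-ambiguous trees*. Their enumeration, and a related hook formula, are known [12], [13]. To our knowledge, their role in a realization problem is new.

*Paper Organization:* Section II gives the model and Section III the reconstruction algorithm. Section IV states the main results, Section V works through examples, and Section VI concludes. Proofs are in the Appendix.

## II. Overview of the Hierarchical Control Structure

### A. Feeder Architecture and Local Controllers

The areas $1,\dots,N$ form a tree $T$ with root $1$, which has depth zero. Area $i$ has children $\mathsf C(i)$ and subtree $T_i$. We write $i\preceq k$ if $k\in T_i$.

We consider Algorithm 1 of [1] under the following assumptions.

- DER costs are quadratic, and VDER costs are the infimal convolutions recommended in [1].
- The feeder is lossless and the regularization parameters are zero.
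- DERs respond within one sample and updates are synchronous, as in the stability analysis of [1].
- Signals are small deviations from an equilibrium at which one active-power tracking multiplier per area is positive, and no capacity, voltage or current limit is active.

A DER with cost $C''x^2+C'x$ changes its output by $\lambda/(2C'')$ when its price changes by $\lambda$. Let $a_i>0$, the *flexibility* of area $i$, be the sum of these slopes over its physical DERs. The VDER representing $T_i$ then has slope $w_i=\sum_{k\in T_i}a_k$.

Let $y_i$ be the power exported by $T_i$, $u_i$ its set-point, $\ell_i$ the load of area $i$, and $\alpha_i>0$ its gain. The closed loop is

$$
\begin{aligned}
y_i&=a_i\lambda_i-\ell_i+\sum_{c\in\mathsf C(i)}y_c, & u_c&=w_c\lambda_i\quad(c\in\mathsf C(i)),\\
e_i&=u_i-y_i, & \lambda_i(t+1)&=\lambda_i(t)+\alpha_ie_i(t).
\end{aligned}\tag{1}
$$

Replacing $(a,\alpha)$ by $(\kappa a,\alpha/\kappa)$ only changes the unit of price. The invariant parameters are the bandwidths and the shares,

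$$
\beta_i=\alpha_iw_i,\qquad p_c=w_c/w_i\quad(c\in\mathsf C(i)).
$$

They range over all positive values with $\sum_{c\in\mathsf C(i)}p_c<1$. A *hierarchy* is a triple $(T,\beta,p)$, up to isomorphism of rooted trees. It determines every relative flexibility $a_i/w_1$ and every gain ratio. Knowledge of $w_1$, or of any one gain, fixes the remaining scale.

### B. Model Seen from the Feeder Head

Put $s=z-1$, so that $\lambda_i=K_ie_i$ with $K_i=\alpha_i/s$. Write $e_i=E_iu_i+\tilde e_i$, where $\tilde e_i$ is the part caused by loads in $T_i$. Substituting $y_c=u_c-e_c$ in (1) gives

$$
E_i=\Big[1+K_i\Big(w_i-\sum_{c\in\mathsf C(i)}w_cE_c\Big)\Big]^{-1},\qquad
\tilde e_i=E_i\Big(\ell_i+\sum_{c\in\mathsf C(i)}\tilde e_c\Big).\tag{2}
$$

With $m_i=E_i/s$, the first identity becomes

$$
\frac1{m_i}=s+\beta_i-\beta_i\,s\,g_i,\qquad g_i=\sum_{c\in\mathsf C(i)}p_cm_c .\tag{3}
$$

For a unit step in $u_1$ from rest, $\sum_{t\ge0}e_1(t)z^{-t-1}=m_1(z-1)$. We call $m_1$ the *response*. Its degree is at most $N$, so $e_1(0),\dots,e_1(2N-1)$ determine it. The hierarchy is *minimal* if $\deg m_1=N$.

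For a real rational function $f$, the Cauchy index $\operatorname{Ind}f$ is the number of jumps from $-\infty$ to $+\infty$ along the real line, minus the number of opposite jumps. For strictly proper $f$, set

$$
\operatorname{In}f=\tfrac12(\deg f+\operatorname{Ind}f,\ \deg f-\operatorname{Ind}f).
$$

By the Hermite–Hurwitz theorem [14, Ch. XV], this pair counts the positive and negative eigenvalues of any leading Hankel matrix of Markov parameters of $f$ of size at least $\deg f$. It is unchanged by shifting the variable, and it is additive over functions with disjoint poles.

Let $\nu_i^+$ and $\nu_i^-$ count the areas of $T_i$ at even and at odd distance from $i$. Area $i$ itself is counted in $\nu_i^+$.

**Lemma 1.**

(a) Each $m_i$ has no pole in $[0,\infty)$, and satisfies $m_i(0)=1/\beta_i$ and $sm_i(s)\to1$ as $s\to\infty$.

(b) A hierarchy is minimal if and only if $m_c$ and $m_{c'}$ have no common pole for any two siblings $c,c'$.

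(c) In a minimal hierarchy, $\operatorname{In}m_i=(\nu_i^+,\nu_i^-)$ and $\operatorname{In}g_i=(\nu_i^-,\nu_i^+-1)$.

## III. Reconstruction of the Hierarchy from the Feeder Head

By (3), $m_i$ determines $\beta_i$ and $g_i$. For a minimal hierarchy, the remaining difficulty is to decide which poles of $g_i$ belong to the same child.

For a set $S$ of poles of $g_i$, let $g_i^S$ be the sum of the corresponding principal parts. Define the *weight*

$$
\omega(S)=\beta_i\,g_i^S(0).
$$

The pole set of child $c$ has weight $\beta_ip_c/\beta_c=\alpha_i/\alpha_c$. The costs cancel because the VDER slope equals the total flexibility that it represents.

Suppose the observer knows a countable set $\Gamma\subset(0,\infty)$ containing all parent-to-child gain ratios. We then call the hierarchy *$\Gamma$-tuned*. A common gain corresponds to $\Gamma=\{1\}$, and gains with finite decimal expansions are covered by $\Gamma=\mathbb Q_{>0}$.

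> **Algorithm 1: Reconstruction from one step response**
>
> **[Step 1]** Compute $m_1$ from the first $2N$ samples, and set $i=1$.
>
> **[Step 2]** Set $\beta_i=1/m_i(0)$ and $g_i=(s+\beta_i-1/m_i)/(\beta_is)$. If $g_i=0$, area $i$ is a leaf.
>
> **[Step 3]** Find the inclusion-minimal nonempty sets $S$ of poles of $g_i$ with $\omega(S)\in\Gamma$. Create one child $c$ for each.
>
> **[Step 4]** Set $p_c=\lim_{s\to\infty}sg_i^S(s)$ and $m_c=g_i^S/p_c$. Apply Steps 2–4 to each child.

An upper bound on $N$ suffices in Step 1. Step 3 is a search over subsets, and we do not claim that it is efficient.

## IV. Identifiability Analysis and Design for Privacy

### A. Arbitrary Gains

For a rooted tree $T$ and integers $n_+,n_-\ge1$, define

$$
h(T)=\frac{\nu_1^+!\;\nu_1^-!}{\prod_{i\in T}\nu_i^+},\qquad
\mathsf A(n_+,n_-)=\sum_{r\ge1}r!\,(r-1)!\,S_2(n_+,r)\,S_2(n_-,r),
$$

where $S_2$ denotes the Stirling numbers of the second kind.

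Let $\mathcal R_N$ be the set of real strictly proper functions with $N$ simple real poles whose residues sum to one. We use the poles and residues as coordinates on $\mathcal R_N$. Its dimension, $2N-1$, equals the number of parameters $(\beta,p)$.

**Theorem 1 (Sharp Ambiguity Bound).** Let $N\ge2$.

(a) For every tree and every gain vector, the hierarchy is minimal for almost every $a\in\mathbb R_{>0}^N$.

(b) Suppose a minimal hierarchy has $n_+$ areas at even depth and $n_-$ at odd depth. Then the matrix $[e_1(j+k)]_{j,k=0}^{N-1}$ of its step response has $n_+$ positive and $n_-$ negative eigenvalues. Every hierarchy with at most $N$ areas and the same response has the same two counts. At most

$$
h(T)/|\operatorname{Aut}T|
$$

of these hierarchies have a given tree $T$, and there are at most $\mathsf A(n_+,n_-)$ in total.

(c) For all $n_+,n_-\ge1$ with $n_++n_-=N$, there is a nonempty open subset of $\mathcal R_N$ on which these bounds are attained, simultaneously for every tree with these counts. All the corresponding closed loops are exponentially stable.

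Thus secret gains protect a minimal hierarchy only up to a finite list. By (c), the only properties of the tree that can be read from *every* minimal response are functions of $(n_+,n_-)$. If the tree is known to be a path starting at the root, the list has one entry.

Parts (b) and (c) use only (3), so they also allow positive loss factors and other VDER costs. If child $c$ receives the set-point $v_c\lambda_i$ and contributes $\kappa_cy_c$ to $y_i$, then (3) holds with $\beta_i=\alpha_i(a_i+\sum_c\kappa_cv_c)$ and $p_c=\alpha_i\kappa_cv_c/\beta_i$. The count then refers to these parameters.

### B. Gains from a Known Set

**Theorem 2 (Generic Uniqueness).** Let $\Gamma\subset(0,\infty)$ be countable. Fix any tree with $N$ areas and any gains whose parent-to-child ratios lie in $\Gamma$. For almost every $a\in\mathbb R_{>0}^N$:

(a) Algorithm 1 returns the hierarchy;

(b) no other $\Gamma$-tuned hierarchy with at most $N$ areas has the same first $2N$ step-response samples.

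If $\Gamma$ is finite, the exceptional vectors $a$ lie in the zero set of a nonzero polynomial.

The observer need not know the tree, or which area uses which ratio. Section V shows that exceptional costs exist even for $\Gamma=\{1\}$.

### C. Passive Observation of Load Steps

Hold $u_1=0$ and apply a unit step to $\ell_k$, starting from rest. Let $r_k(t)$ be the resulting error $e_1(t)$. By (2), $\sum_tr_k(t)z^{-t-1}=M_k(z-1)$, where

$$
M_k=\frac1s\prod_{i\preceq k}E_i.\tag{4}
$$

We call $M_k$ the *signature* of area $k$.

**Theorem 3 (Load Signatures).** In a minimal hierarchy with arbitrary gains, the $N$ signatures are distinct. Their unlabeled set determines the hierarchy among those with at most $N$ areas, and determines the area to which each signature belongs. In every hierarchy,

$$
r_k(0)=1,\qquad r_k(1)=1-\sum_{i\preceq k}\alpha_ia_i.\tag{5}
$$

The first sample gives the size of a load step. The second separates area $k$ from its parent by the margin $\alpha_ka_k$, with no attenuation in depth.

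Under a single centralized controller, (1) depends only on the total load. With respect to an observer at the feeder head, decentralization therefore exposes locations that centralized control conceals.

### D. Practical Design Guidelines

The leakage can be reduced by giving every interface the same dynamics. The following is an application of standard model-inversion design [15].

**Proposition 4 (Masking).** Choose a common $b$ with $0<b<2\min_i a_i/w_i$, and replace each integrator by

$$
K_i(s)=\frac bs\cdot\frac{s+b}{a_is+bw_i}.
$$

Then the closed loop is exponentially stable and $E_i=s/(s+b)$ for every $i$. A load at depth $d$ reaches $e_1$ through $(s/(s+b))^{d+1}$.

Area $i$ already knows $a_i$ and $w_i$, so only $b$ must be agreed. It should be fixed from a public lower bound on $a_i/w_i$, since otherwise it carries information itself. The cost is speed: the area with the smallest local share limits the common bandwidth.

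## V. Case Studies

The examples are exact calculations from (3). Multiplying all bandwidths by a common factor rescales $s$ and preserves equality of responses, so we quote bandwidths in an arbitrary unit.

### A. Three Four-Area Feeders with One Response

Let $w_1=18$, $\beta_1=2$ and

$$
w_1g_1=\frac4{s+2}+\frac6{s+3}-\frac1{s+1}.
$$

The following hierarchies all have this $g_1$, and hence the same response.

| Edges | $(a_1,a_2,a_3,a_4)$ | $(\beta_1,\beta_2,\beta_3,\beta_4)$ |
|---|---|---|
| 1–2, 2–3, 3–4 | $(9,\ 25/3,\ 2/9,\ 4/9)$ | $(2,\ 3,\ 2/3,\ 3)$ |
| 1–2, 1–3, 3–4 | $(9,\ 4,\ 17/5,\ 8/5)$ | $(2,\ 2,\ 5,\ 3/5)$ |
| 1–2, 1–3, 3–4 | $(9,\ 6,\ 7/3,\ 2/3)$ | $(2,\ 3,\ 3,\ 2/3)$ |

Since $\mathsf A(2,2)=3$, there are no others with at most four areas. The common denominator $s^4+7s^3+\frac{178}9s^2+26s+12$ is Hurwitz, so all three loops are stable when the bandwidth unit is small.

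### B. Reconstruction with a Common Gain

Take all gains equal to one, and suppose Step 2 gives

$$
\beta_1g_1=\frac4{s+4}-\frac3{s+3}+\frac{12}{s+6}.
$$

The three poles have weights $1$, $-1$ and $2$. The only sets of weight one are $\{-4\}$ and $\{-3,-6\}$. The first is a leaf of flexibility $4$. The second is an area of flexibility $7$ with a leaf child of flexibility $2$.

If the flexibility $4$ is changed to $3$, then $\beta_1g_1=12/(s+6)$. Two leaves of flexibility $6$ give the same function. Hence "almost every" cannot be removed from Theorem 2.

### C. The IEEE-123 Control Tree

The six-area tree in [1] has $(n_+,n_-)=(4,2)$, $h(T)=12$ and $|\operatorname{Aut}T|=2$. For generic costs and unknown gains, its step response leaves at most $6$ candidates on that tree, and at most $\mathsf A(4,2)=15$ overall.

Take the default tracking gain $\alpha_i=2$ of [1], and four DERs with $C''=40$ in each area. Then $\alpha_ia_i=0.1$, so by (5) each layer shifts the second sample by 10% of the load step.

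## VI. Conclusions

In the model studied here, keeping data local does not keep it private. With noise-free data, a minimal hierarchy is determined up to a finite list, whose largest possible size we have found exactly. For almost all costs, a known countable set of gain ratios reduces the list to one entry.

We have not bounded the precision needed for full reconstruction, which may be severe for large trees. The extremal responses constructed for Theorem 1(c) have clustered poles and small shares, and we do not claim that they are typical. DER lags and the proportional-derivative and filtering additions used in the simulations of [1] remain to be treated.

## Appendix

### Proof of Lemma 1

(a) We show by induction from the leaves that $m_i$ is finite and $0\le sm_i<1$ for $s\ge0$. If this holds for the children, then $sg_i\le\sum_cp_c<1$, so (3) gives $1/m_i>s$. The values at zero and infinity follow from (3).

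(b) Since $g_i$ is strictly proper and regular at zero, $1/m_i$ has the poles of $g_i$, with the same orders, and a simple pole at infinity. Therefore

$$
\deg m_i=1+\deg g_i\le1+\sum_{c\in\mathsf C(i)}\deg m_c .
$$

Equality holds exactly when the children have disjoint pole sets. Induction gives (b). In particular, subtrees of a minimal hierarchy are minimal.

(c) The function $m_i$ is negative near $-\infty$ and positive near $+\infty$, and it changes sign only at poles and zeros. Hence $\operatorname{Ind}m_i+\operatorname{Ind}(1/m_i)=1$.

At each real pole of $g_i$ we have $-\beta_is>0$, so (3) gives $\operatorname{Ind}(1/m_i)=\operatorname{Ind}g_i$. Thus $\operatorname{In}g_i=(j,k)$ implies $\operatorname{In}m_i=(k+1,j)$. By induction and additivity,

$$
\operatorname{In}g_i=\sum_{c\in\mathsf C(i)}(\nu_c^+,\nu_c^-)=(\nu_i^-,\nu_i^+-1).\qquad\square
$$

### A Genericity Lemma

For a non-root area $c$ with parent $i$, put $\gamma_c=\alpha_i/\alpha_c$, and let $\Pi_c$ be the pole set of $m_c$. For $S\subseteq\Pi_c$, let $\omega_c(S)$ be the value at zero of the sum of the principal parts of $\beta_cm_c$ over $S$. Then $\omega_c(\Pi_c)=1$.

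Fix $T$, $\alpha$ and a countable set $\Gamma$. Call $a$ *exceptional* if one of the following holds for some non-root $c$, with parent $i$.

- **(E1)** $m_c$ shares a pole with $m_{c'}$ for a sibling $c'$.
- **(E2)** There are $\gamma\in\Gamma$ and sets $S_{c'}\subseteq\Pi_{c'}$, with $\emptyset\ne S_c\ne\Pi_c$, such that $\sum_{c'\in\mathsf C(i)}\gamma_{c'}\omega_{c'}(S_{c'})=\gamma$.

**Lemma 2.** The exceptional set is a countable union of semialgebraic sets of dimension less than $N$. The union is finite if $\Gamma$ is finite.

*Proof.* For fixed $c$ and $\gamma$, each condition is semialgebraic by the Tarski–Seidenberg theorem. It suffices to show that it holds for only countably many $a_c$ when the other flexibilities are fixed, since the set then has empty interior.

Varying $a_c$ varies $\beta=\beta_c$ injectively. It leaves unchanged the functions $m_k$ of the siblings and strict descendants of $c$. By (3),

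$$
m_c=\frac1{\beta-\Psi(s)},\qquad \Psi(s)=s\Big(\alpha_c\sum_{k\in\mathsf C(c)}w_km_k(s)-1\Big),
$$

where $\Psi$ does not depend on $\beta$. A given point $\sigma$ is a pole of $m_c$ only if $\beta=\Psi(\sigma)$. This settles (E1).

For (E2), note that $\Psi(0)=0$ and $\Psi(s)\sim-s$ at infinity. Let $n=\deg\Psi$, and let $U$ be the complex plane with zero and the finitely many critical values of $\Psi$ removed. On a disk in $U$, the equation $\Psi(\sigma)=\beta$ has $n$ distinct nonzero holomorphic solutions $\sigma_j(\beta)$. The principal part of $\beta/(\beta-\Psi)$ at $\sigma_j$ takes the value $\varphi(\sigma_j)$ at zero, where

$$
\varphi(\sigma)=\frac{\Psi(\sigma)}{\sigma\Psi'(\sigma)},\qquad\sum_{j=1}^n\varphi(\sigma_j)=1 .
$$

Suppose that $\sum_{j\in J}\varphi(\sigma_j)$ equals a constant $\kappa$ on the disk, with $0<|J|<n$. By analytic continuation, the same holds for every image of $J$ under the monodromy group. This group is transitive, because $\Psi^{-1}(U)$ is a sphere with finitely many points removed and is therefore connected. Averaging over the group gives $\kappa=|J|/n\in(0,1)$.

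Now continue the identity along a path in $U$ on which $\beta\to\infty$. One solution tends to infinity, where $\varphi\to1$. The others tend to finite, nonzero poles of $\Psi$, where $\varphi\to0$. Hence $\kappa\in\{0,1\}$, a contradiction.

Every proper nonempty partial sum is therefore nonconstant on each disk, and takes any given value for only countably many $\beta$. For fixed $\gamma$, (E2) requires one of finitely many values that do not depend on $\beta$. $\square$

### Proof of Theorem 1

Part (a) follows from Lemma 1(b) and the treatment of (E1) in Lemma 2.

*Step 1: Depth counts.* The statement about the Hankel matrix follows from Lemma 1(c). A competitor with at most $N$ areas and a response of degree $N$ has exactly $N$ areas and is minimal. It therefore has the same counts.

*Step 2: Upper bound for one tree.* Fix $T$ with labeled vertices, and a function $m$ of degree $N$. A *realization* of $m$ on $T$ is an admissible vector $(\beta,p)$ with $m_1=m$. We prove by induction that there are at most $h(T)$ realizations. This is clear for $N=1$.

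Suppose a realization exists. Then $m$ determines $\beta_1$ and $g_1$. Group the poles of $g_1$ into classes, each a real pole or a conjugate pair, of any order. If the principal part over a class has inertia $(j,k)$, give that class $j$ positive and $k$ negative tokens. All tokens are distinguishable, and each class has at least one. By Lemma 1(c), there are $\nu_1^-$ positive and $\nu_1^+-1$ negative tokens.

By Lemma 1(b), each realization assigns every class to exactly one child. This assignment determines $p_cm_c$, and hence $p_c$ and $m_c$. By Lemma 1(c), child $c$ receives $\nu_c^+$ positive and $\nu_c^-$ negative tokens. The number of realizations is thus at most

$$
\frac{\nu_1^-!}{\prod_c\nu_c^+!}\cdot\frac{(\nu_1^+-1)!}{\prod_c\nu_c^-!}\cdot\prod_ch(T_c)=h(T),\tag{6}
$$

where $c$ ranges over $\mathsf C(1)$.

The group $\operatorname{Aut}T$ acts freely on the realizations. Indeed, if a nontrivial automorphism fixed a realization, a shallowest moved vertex $c$ would have a sibling with the same $m_c$, contradicting Lemma 1(b). The number of hierarchies with tree $T$ is therefore the number of realizations divided by $|\operatorname{Aut}T|$.

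*Step 3: Sum over trees.* Summing over isomorphism classes of rooted trees, let

$$
F(X,Y)=\sum_T\frac{X^{\nu_1^+}Y^{\nu_1^-}}{|\operatorname{Aut}T|\prod_{i\in T}\nu_i^+}.
$$

Differentiation in $X$ cancels the root's factor $\nu_1^+$. Deleting the root leaves a multiset of rooted trees with the parities exchanged. The exponential formula gives

$$
\partial_XF(X,Y)=\exp F(Y,X),\qquad F(0,Y)=0.
$$

These equations determine $F$ by induction on total degree. They are satisfied by

$$
F=X-\log D,\qquad D=1-(e^X-1)(e^Y-1),
$$

since both sides of the differential equation equal $e^Y/D$. Expanding the logarithm shows that the coefficient of $X^{n_+}Y^{n_-}/(n_+!\,n_-!)$ is $\mathsf A(n_+,n_-)$; compare [13, Props. 1.11 and 1.15]. This proves (b).

*Step 4: A family preserved by removing the root.* For (c), we need a response for which every assignment counted in (6) yields positive parameters, at every level of the tree.

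Fix distinct $\rho,\tau\in(0,2)$. A family of functions, defined for small $\varepsilon>0$, has *type* $(j,k;\rho,\tau)$ if it has the form

$$
f_\varepsilon(s)=\sum_{l=1}^{j}\frac{A_l}{s+\rho-\varepsilon\xi_l}-\varepsilon\sum_{l=1}^{k}\frac{B_l}{s+\tau-\varepsilon\eta_l}.\tag{7}
$$

The coefficients are real and may depend on $\varepsilon$. As $\varepsilon\to0$, we require the $A_l$ and $B_l$ to have positive finite limits, the $\xi_l$ to have distinct finite limits, and likewise the $\eta_l$. The family is *normalized* if its residues sum to one.

*Claim.* Let $m_\varepsilon$ be normalized of type $(j,k;\rho,\tau)$, with $j\ge1$. Put

$$
\beta=1/m_\varepsilon(0),\qquad g_\varepsilon=\frac{s+\beta-1/m_\varepsilon}{\beta s}.
$$

Then $\beta\to\rho$, and $g_\varepsilon/\varepsilon$ has type $(k,j-1;\tau,\rho)$.

To prove this, note that $\sum_lA_l\to1$, so $\beta\to\rho$. The numerator of $g_\varepsilon$ vanishes at zero and is bounded at infinity. Hence $g_\varepsilon$ is strictly proper, and its poles are the $j+k-1$ finite zeros of $m_\varepsilon$. At a simple zero $\sigma$, its residue is

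$$
-\frac1{\beta\,\sigma\,m_\varepsilon'(\sigma)}.\tag{8}
$$

Denote the limits of the coefficients by bars. Locally uniformly in complex $\zeta$ away from the limiting poles,

$$
\begin{aligned}
\varepsilon\, m_\varepsilon(-\rho+\varepsilon\zeta)&\to R(\zeta)=\sum_{l=1}^j\frac{\bar A_l}{\zeta-\bar\xi_l},\\
m_\varepsilon(-\tau+\varepsilon\zeta)&\to Q(\zeta)=\frac1{\rho-\tau}-\sum_{l=1}^k\frac{\bar B_l}{\zeta-\bar\eta_l}.
\end{aligned}
$$

The function $R$ has $j-1$ real zeros, one between each pair of consecutive poles, and $R'<0$ at each. The function $Q$ has $k$ real zeros, and $Q'>0$ at each. When $k\ge1$, one of these lies outside the interval spanned by the poles, because $1/(\rho-\tau)\ne0$.

These simple real zeros persist for small $\varepsilon$, and they account for all $j+k-1$ zeros of $m_\varepsilon$. By (8), the residue associated with a zero $\zeta$ of $Q$ or of $R$ is, respectively,

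$$
\frac{\varepsilon\,(1+o(1))}{\rho\tau\,Q'(\zeta)}>0
\qquad\text{or}\qquad
\frac{\varepsilon^2(1+o(1))}{\rho^2R'(\zeta)}<0 .
$$

This proves the claim.

*Step 5: Attainment.* We prove the following by induction on $|T|$. If $m_\varepsilon$ is normalized of type $(\nu_1^+,\nu_1^-;\rho,\tau)$, then for each sufficiently small $\varepsilon$, every function in some neighborhood of $m_\varepsilon$ in $\mathcal R_{|T|}$ has exactly $h(T)$ realizations on $T$. For one area, $m_\varepsilon=1/(s+\beta)$ with $\beta>0$, and the statement is clear.

In general, the claim shows that $g_\varepsilon$ has $\nu_1^-$ positive and $\nu_1^+-1$ negative residues. Distribute its terms among the children in any way that gives child $c$ exactly $\nu_c^+$ positive and $\nu_c^-$ negative terms. Let $p_c$ be the sum of the residues given to $c$.

Since $\nu_c^+\ge1$, the ratio $p_c/\varepsilon$ has a positive finite limit. Thus $p_c>0$ and $\sum_cp_c<1$ for small $\varepsilon$. The sum of the terms given to $c$, divided by $p_c$, is normalized of type $(\nu_c^+,\nu_c^-;\tau,\rho)$. By induction it has $h(T_c)$ realizations on $T_c$.

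Each choice of these realizations gives a realization of $m_\varepsilon$, by (3), and different choices give different realizations. Hence (6) is attained. For fixed $\varepsilon$, the construction involves only simple real zeros and finitely many strict inequalities, so it persists on a neighborhood of $m_\varepsilon$. This completes the induction.

There are finitely many trees with counts $(n_+,n_-)$, so one $\varepsilon$ and one neighborhood serve for all of them. Each realization has $N$ states and a response of degree $N$. Its eigenvalues are therefore the poles of $m(z-1)$, which lie near $1-\rho$ and $1-\tau$, inside the unit disk. $\square$

### Proof of Theorem 2

(a) Let $a$ be non-exceptional. The hierarchy is minimal, since (E1) fails. For a set $S$ of poles of $g_i$,

$$
\omega(S)=\sum_{c\in\mathsf C(i)}\gamma_c\,\omega_c(S\cap\Pi_c).
$$

Each $\Pi_c$ has weight $\gamma_c\in\Gamma$. Since (E2) fails, every set with weight in $\Gamma$ is a union of sets $\Pi_c$. Step 3 therefore finds exactly the children, and Algorithm 1 is correct by induction.

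(b) The output of Algorithm 1 depends only on the response and on $\Gamma$. Hence two non-exceptional $\Gamma$-tuned hierarchies with the same response coincide. A competitor to a minimal hierarchy must have $N$ areas, so it remains to exclude exceptional competitors with $N$ areas.

Normalize $\alpha_1=1$. There are countably many $\Gamma$-tuned pairs $(T',\alpha')$ with $N$ areas. For each, the map

$$
\Phi_{T',\alpha'}:\ a'\mapsto(e_1(0),\dots,e_1(2N-1))
$$

is polynomial. Semialgebraic maps do not increase dimension, and those with finite fibers preserve it [16, Ch. 4]. By Lemma 2, the images of all the exceptional sets form a countable union $Z$ of semialgebraic sets of dimension less than $N$.

For the given $(T,\alpha)$, restrict $\Phi_{T,\alpha}$ to the semialgebraic set of vectors $a$ for which the hierarchy is minimal. Its fibers are finite by (6), because $\beta$ and $\alpha$ determine $a$. The preimage of $Z$ is therefore a countable union of semialgebraic sets of dimension less than $N$, and has measure zero. Outside this preimage and the exceptional set, (b) holds.

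If $\Gamma$ is finite, all these unions are finite. A semialgebraic subset of $\mathbb R^N$ of dimension less than $N$ lies in the zero set of a nonzero polynomial. $\square$

### Proof of Theorem 3

We use induction on $N$, the case $N=1$ being immediate. If $k$ has depth $d$, then (4) gives $M_k=s^d\prod_{i\preceq k}m_i$. By Lemma 1(a), $M_k$ vanishes at zero to order exactly $d$.

The signature of order zero is $m_1$. The signatures of order one, divided by $sm_1$, are the functions $m_c$ for $c\in\mathsf C(1)$. These have disjoint poles, so $g_1=\sum_cp_cm_c$ determines every $p_c$.

For $k\in T_c$, the quotient $M_k/(sm_1)$ is the signature of $k$ in the hierarchy $T_c$. It is nonzero and strictly proper, so it has a pole. It is regular at zero, and $s$ times it is a transfer function of the closed loop $T_c$. Since $T_c$ is minimal, all its poles are poles of $m_c$. This identifies $c$ uniquely.

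We thus obtain the signature set of each $T_c$, and the induction hypothesis gives distinctness and reconstruction. A competitor with at most $N$ areas and the same signature set has the same $m_1$. It is therefore minimal, and the same procedure recovers it.

For (5), at time zero we have $e_i=1$ for $i\preceq k$ and $e_i=0$ otherwise. Hence $\lambda_i(1)=\alpha_i$ for $i\preceq k$, and $\lambda_i(1)=0$ otherwise. Finally, $e_1(1)=1-\sum_ia_i\lambda_i(1)$. $\square$

### Proof of Proposition 4

Suppose $E_c=s/(s+b)$ for all children of $i$, which is vacuous for a leaf. Then

$$
w_i-\sum_{c\in\mathsf C(i)}w_cE_c=\frac{a_is+bw_i}{s+b}.
$$

The loop transfer function of area $i$ is therefore $b/s$, and (2) gives $E_i=s/(s+b)$. The statement about loads also follows from (2).

To account for canceled modes, realize each $K_i$ with two states, and let $\chi_i$ be the characteristic polynomial of $T_i$ in the variable $s$. With loop $i$ open, the system is block triangular, with polynomial $s(s+bw_i/a_i)\prod_c\chi_c$. Closing the loop multiplies this by $1+b/s$, so

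$$
\chi_i=(s+b)(s+bw_i/a_i)\prod_{c\in\mathsf C(i)}\chi_c .
$$

The eigenvalues are $1-b$ and the numbers $1-bw_i/a_i$, all of which lie in $(-1,1)$. $\square$

## References

[1] I. Farhat, E. Ekomwenrenren, J. W. Simpson-Porco, E. Farantatos, M. Patel, and A. Haddadi, "A multi-area architecture for real-time feedback-based optimization of distribution grids," arXiv:2401.09694, 2024.

[2] I. Zettl, F. Klein-Helmkamp, F. Schmidtke, L. Ortmann, and A. Ulbig, "Influence of controller tuning on cascaded flexibility provision with feedback optimization," arXiv:2607.29159, 2026.

[3] A. Kasis, K. Khan, M. M. Polycarpou, and S. Timotheou, "Privacy of distributed optimality schemes in power networks," arXiv:2201.10221, 2022.

[4] Y. Li, J. He, J. M. Hendrickx, and D. V. Dimarogonas, "Preserving topology privacy of network systems by feedback: Conditions and distributed design," arXiv:2605.15743, 2026.

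[5] K. Sun, "Identifiability limits of forced oscillation sources in power systems," arXiv:2610.00356, 2026.

[6] J. Gonçalves and S. Warnick, "Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks," *IEEE Trans. Autom. Control*, vol. 53, pp. 1670–1674, 2008.

[7] J. Gill and J. S. Li, "Output-equivalent linear dynamical systems and their implications for network identification," arXiv:2612.13989, 2026.

[8] C. Cobelli, A. Lepschy, and G. Romanin Jacur, "Identifiability results on some constrained compartmental systems," *Math. Biosci.*, vol. 47, 1979.

[9] E. Gross, N. Meshkat, and A. Shiu, "Identifiability of linear compartmental models: The singular locus," *Adv. Appl. Math.*, vol. 133, 2022.

[10] A. L. Duarte, "Construction of acyclic matrices from spectral data," *Linear Algebra Appl.*, vol. 113, pp. 173–182, 1989.

[11] K. Hassani Monfared and S. Mallik, "Construction of real skew-symmetric matrices from interlaced spectral data, and graph," arXiv:1412.6085, 2014.

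[12] J.-C. Aval, A. Boussicault, M. Bouvel, and M. Silimbani, "Combinatorics of non-ambiguous trees," *Adv. Appl. Math.*, vol. 56, 2014.

[13] J.-C. Aval, A. Boussicault, B. Delcroix-Oger, F. Hivert, and P. Laborde-Zubieta, "Non-ambiguous trees: New results and generalisation," arXiv:2103.07294, 2021.

[14] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959.

[15] D. E. Rivera, M. Morari, and S. Skogestad, "Internal model control. 4. PID controller design," *Ind. Eng. Chem. Process Des. Dev.*, vol. 25, pp. 252–265, 1986.

[16] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.
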